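# Non-Identical Sampling Rates in Asynchronous Dispatch: A Sharp $\sqrt n$ Gap to the Random Clock for Ill-Conditioned Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous dispatch algorithms are commonly analyzed under a random clock, although each microgrid (MG) runs on a periodic clock of its own. This paper determines the cost of that substitution for delay-free linear iterations with self-adjoint local updates. The class contains coordinate descent on quadratic costs without active limits, and alternating projections onto subspaces. Consider $n$ MGs whose sampling rates differ by at most a factor of two, and let $1/\lambda$ be the order of the relaxation time under the random clock. Identical rates are known to need time of order $n^2/\lambda$ in the worst case. We prove that separated, nonresonant rates need only $O(\sqrt n/\lambda+n^C)$, simultaneously for all problems and all clock phases, where $C$ is a large constant. Such rates can be given explicitly or drawn once at random. The factor $\sqrt n$ is attained for every separated choice of rates, and no choice of rates admits a bound of this form with a factor $o(\sqrt{n/\log n})$.

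**Index Terms:** Asynchronous control, distributed power dispatch, non-identical sampling rates, coordinate descent, random clock.

## I. Introduction

In a multi-microgrid system, each MG samples, computes and acts on its own clock. Wang, Mei, Liu, Yi and Cao [1] analyze such a system by merging the local iterations into one queue and assuming that the owner of each entry is drawn uniformly at random. This random clock makes randomized fixed-point theory [2], [3] available. Their test system, however, uses six periodic clocks between 10 and 20 kHz, whose merged queue is deterministic.

Existing convergence results fall into two categories. The first assumes fresh randomness throughout the run, either at every update [2]–[5] or in every sweep [6], [7]. The second covers all orders in which every agent updates within a bounded window [8]–[10]. Periodic clocks belong to the second category, but so does the cyclic order. Sun and Ye [11] showed that cyclic coordinate descent on a quadratic can be slower than random selection by a factor of order $n^2$. Hence no bound that uses only bounded waiting times can improve on this factor. They also asked whether a deterministic method can approach the randomized one. Good fixed orders chosen for a given matrix are studied in [7], and the stability of linear systems with desynchronized clocks in [12].

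Two issues remain. First, to our knowledge, no published bound shows that non-identical rates recover any of the speed of the random clock. Second, it is not known how much of that speed periodic clocks could recover at best.

The purpose of this paper is to resolve both issues for ill-conditioned linear iterations with self-adjoint updates and no delay. We normalize the rates to $[1,2]$, so all clocks below make $\Theta(n)$ updates per unit time. The random clock has relaxation time between $1/(2\lambda)$ and $1/\lambda$, with $\lambda$ defined in Assumption 1. The contributions are the following.

- For separated, nonresonant rates, the relaxation time is $O(\sqrt n/\lambda+n^C)$ (Theorem 4). The same rates work for all problems, dimensions and phases. For $\lambda\le n^{-C}$, this improves on the worst case of identical rates by a factor of order $n^{3/2}$.
- Such rates are constructed explicitly. With high probability, rates drawn once at random satisfy the same bound, and also the bound $O(n\log^3n/\lambda+(n\log n)^{3/2})$, which is useful at moderate conditioning (Lemma 5 and Theorem 6).
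- Every separated choice of rates has instances with arbitrarily small $\lambda$ and relaxation time $\Omega(\sqrt n/\lambda)$. For arbitrary rates, a bound $g/\lambda+n^{O(1)}$ requires $g=\Omega(\sqrt{n/\log n})$ (Theorem 10).

The upper bound follows the error through the sum and difference frequencies of the clocks. It combines a balance identity, in the spirit of the Manley–Rowe relations [13], with large-sieve estimates [14]. The lower bound tunes the slowly damped mode of the Sun–Ye example to the clock of one further MG.

Section II collects notation. Sections III and IV introduce the algorithm and the clocks. Section V proves the upper bound, and Section VI selects the rates. Section VII constructs the worst cases, and Section VIII concludes.

## II. Notations and Preliminaries

*Notations:* The MGs are indexed by $1,\dots,n$, with $n\ge2$. The state lies in a real Hilbert space $\mathcal H$, which is complexified for Fourier transforms. The $j$th unit vector is $\mathbf e_j$, and $\|x\|_Q^2=x^{\mathrm T}Qx$. We write $X\lesssim Y$ if $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. Constants are absolute, except that in Section V they may depend on the exponent $\sigma$ of Assumption 2.

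*Preliminaries:* Put $\hat z(\nu)=\int z(t)e^{-2\pi\mathrm i\nu t}dt$ and $T=\{t:ft+\theta\in\mathbb Z\}$. Parseval's identity gives
$$\int_0^f\Big\|\sum_{t\in T}c_te^{-2\pi\mathrm i\nu t}\Big\|^2d\nu=f\sum_{t\in T}\|c_t\|^2,\tag{1}$$
and the integrand is $f$-periodic. For a Schwartz function $z$, Poisson summation gives
$$\frac1f\sum_{t\in T}z(t)e^{-2\pi\mathrm i\nu t}=\sum_{m\in\mathbb Z}e^{-2\pi\mathrm im\theta}\,\hat z(\nu+mf).\tag{2}$$
For any set of times $t$ that are pairwise at least $G$ apart, and any interval $I$, the Montgomery–Vaughan inequality [14] gives
$$\int_I\Big\|\sum_tc_te^{-2\pi\mathrm i\nu t}\Big\|^2d\nu\le\Big(|I|+\frac1G\Big)\sum_t\|c_t\|^2.\tag{3}$$
The vector versions follow from the scalar ones by summing over coordinates.

## III. Distributed Asynchronous Algorithm

### A. Economic dispatch model

We give two dispatch schemes with quadratic costs and inactive generation limits.

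*Penalized dispatch.* The MGs minimize
$$J(P)=\sum_i\Big(\frac12a_iP_i^2+b_iP_i\Big)+\frac12(P-P^d)^{\mathrm T}B(P-P^d),\tag{4}$$
where $a_i\ge0$, $B\succeq0$ and $Q=\operatorname{diag}(a_i)+B\succ0$. The matrix $B$ can represent imbalance, losses and power-sharing errors. For $B\propto\mathbf 1\mathbf 1^{\mathrm T}$, the gradient of the last term is proportional to the steady-state frequency deviation, so the grid evaluates it, as advocated in [1]. When activated, MG $i$ performs
$$P_i\leftarrow P_i-\eta_i\,\partial_iJ(P)/Q_{ii},\qquad 0<\eta_i\le1.\tag{5}$$
Let $P^*$ be the minimizer and put $y=Q^{1/2}(P-P^*)$. Then (5) becomes $y\leftarrow(I-A_i)y$, with $A_i=\eta_iQ^{1/2}\mathbf e_i\mathbf e_i^{\mathrm T}Q^{1/2}/Q_{ii}$.

*Dispatch with exact balance.* Take $B=0$ and $a_i>0$, impose $\sum_iP_i=\sum_iP_i^d$, and start from a feasible point. When activated, MG $i$ optimally reallocates generation between itself and its neighbors. In the variable $y=\operatorname{diag}(a_i)^{1/2}(P-P^*)$, this is again $y\leftarrow(I-A_i)y$, where $A_i$ is an orthogonal projection on the space of feasible errors.

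In both cases, $\|y\|^2$ is twice the excess cost.

### B. Asynchronous algorithm

MG $i$ has a sampling rate $f_i\in[1,2]$ and a phase $\theta_i$. Its clock ticks on $T_i=\{t:f_it+\theta_i\in\mathbb Z\}$.

> **Algorithm 1.** Start from $y(0)=y_0$. At each tick $t\in T_i$ with $t>0$:
>
> 1. *Reading:* MG $i$ reads the current state, denoted $y_{i,t}$.
> 2. *Computing:* It evaluates the local correction $A_iy_{i,t}$.
> 3. *Writing:* The state becomes $y_{i,t}-A_iy_{i,t}$.
>
> Simultaneous ticks are executed consecutively, in any order.

**Assumption 1.** The operators $A_i$ are self-adjoint, $0\preceq A_i\preceq I$, and
$$\lambda:=\inf_{\|y\|=1}\sum_if_i\langle A_iy,y\rangle>0.$$

**Remark 1.** Assumption 1 also covers block coordinate descent on quadratics and the Kaczmarz method. It covers Gibbs samplers with a spectral gap as well, with $I-A_i$ a conditional expectation on mean-zero functions. It does not cover delays, active generation limits, or the primal-dual iteration of [1], whose updates are not self-adjoint.

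## IV. Local Clocks and the Random Clock

### A. Relaxation time

**Definition 1.** The relaxation time of Algorithm 1 is
$$\tau=\sup\int_0^\infty\|y(t)\|^2dt,$$
where the supremum is over $\|y_0\|=1$, all phases and all orders of simultaneous ticks. Under the *random clock*, the $T_i$ are independent Poisson processes of rates $f_i$, and $\tau_{\rm rand}$ is the supremum of the expected integral over $\|y_0\|=1$.

An update decreases $\|y\|^2$ by at least $\langle A_iy,y\rangle$, and its squared length is at most this quantity. Hence, for $\|y_0\|=1$,
$$D_i:=\sum_{t\in T_i,\,t>0}\langle A_iy_{i,t},y_{i,t}\rangle\quad\text{satisfies}\quad\sum_iD_i\le1.\tag{6}$$
Monotonicity gives $\|y(t)\|^2\le\tau/t$. Restarting at multiples of $e\tau$ then gives $\|y(t)\|^2\le e^{1-t/(e\tau)}$. Thus a bound on $\tau$ is an exponential convergence rate.

The following two estimates are standard in substance [5], [11].

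**Lemma 1.** Suppose Assumption 1 holds. Then $1/(2\lambda)\le\tau_{\rm rand}\le1/\lambda$ and $\tau\le12n^2/\lambda$.

*Proof.* Under the random clock, $\frac{d}{dt}\mathbb E\|y\|^2\le-\lambda\mathbb E\|y\|^2$ and $\mathbb Ey(t)=\exp(-t\sum_if_iA_i)y_0$. Together with Jensen's inequality, these give the first assertion.

For periodic clocks, the interval $(t,t+1]$ contains at most $2n$ ticks and at least one tick of each MG. Let $D(t)$ be its contribution to $\sum_iD_i$, and let $y_i$ be the first state that MG $i$ reads in it. Then $\|y(t)-y_i\|^2\le2nD(t)$, so
$$\lambda\|y(t)\|^2\le4\sum_i\big(\|A_i^{1/2}y_i\|^2+\|y(t)-y_i\|^2\big)\le(4+8n^2)D(t).$$
Finally, $\int_0^\infty D(t)dt\le1$ by (6). ∎

### B. Non-identical sampling rates

**Assumption 2.** The rates $f=(f_1,\dots,f_n)\in[1,2]^n$ are

1. *separated:* $|f_i-f_j|\ge1/(2n)$ for $i\ne j$;
2. *nonresonant with exponent $\sigma\ge1$:* $|k^{\mathrm T}f|\ge(n\|k\|_\infty)^{-\sigma}$ for every nonzero $k\in\mathbb Z^n$ with at most nine nonzero entries.

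This assumption involves only the clocks. Section VI shows that it can be met with $\sigma$ independent of $n$.

## V. Convergence Analysis

We first pass to the frequency domain, then estimate the aliasing caused by sampling, and finally bound $\tau$. Fix a run with $\|y_0\|=1$.

### A. Algorithm reformulation

Set $y(t)=0$ for $t<0$, and $y_{j,t}=0$ for ticks $t\le0$. By Lemma 1 the run decays exponentially, so the following sums converge absolutely:
$$Y_j(\nu)=\frac1{f_j}\sum_{t\in T_j}y_{j,t}e^{-2\pi\mathrm i\nu t},\qquad U_j=-f_jA_jY_j,\qquad U_0\equiv y_0.$$
Here $Y_j$ is the spectrum as seen by MG $j$, and $U_j$ is the transform of its updates. Differentiating the step function $y$ gives
$$2\pi\mathrm i\nu\,\hat y(\nu)=\sum_{j=0}^nU_j(\nu).\tag{7}$$
For $j\ge1$, the functions $\|U_j\|$ and $\|A_j^{1/2}Y_j\|$ are $f_j$-periodic. By (1),
$$\int_0^{f_j}\|U_j\|^2\le2D_j,\qquad\int_0^{f_j}\|A_j^{1/2}Y_j\|^2\le D_j.\tag{8}$$
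Denote the total low-frequency sampling error by
$$X(w)=\sum_{j=1}^n\int_{-w}^w\|Y_j-\hat y\|^2.$$

**Lemma 2.** Suppose Assumption 1 holds. At every frequency $\nu$,
$$2\pi|\nu|\,\|\hat y\|^2\le\|U_0\|\|\hat y\|+\sum_{j=1}^n\|U_j\|\min\{\|\hat y\|,\|Y_j-\hat y\|\}.\tag{9}$$
Moreover, for $0<w\le1/2$,
$$\int_{|\nu|\le w}\|\hat y\|^2\lesssim\frac{1+X(w)}\lambda,\qquad\int_{|\nu|>w}\|\hat y\|^2\lesssim\frac n{w^2}.\tag{10}$$

*Proof.* Pair (7) with $\hat y$ and take imaginary parts. Since $A_j$ is self-adjoint, $\langle U_j,Y_j\rangle$ is real. Hence $\operatorname{Im}\langle U_j,\hat y\rangle=\operatorname{Im}\langle U_j,\hat y-Y_j\rangle$, which gives (9).

Next,
$$\lambda\|\hat y\|^2\le4\sum_j\big(\|A_j^{1/2}Y_j\|^2+\|Y_j-\hat y\|^2\big).$$
Integrating and using (6) and (8) gives the first bound in (10). For the second, (7) gives $\|\hat y\|^2\lesssim n\nu^{-2}\sum_{j=0}^n\|U_j\|^2$, and the last sum has integral $O(1)$ over every unit interval. ∎

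### B. Aliasing estimate

The error $Y_j-\hat y$ consists of the sidebands $\hat y(\nu+mf_j)$ with $m\neq0$. The next lemma truncates this series.

**Lemma 3.** Suppose Assumptions 1 and 2 hold. Let $G\ge1$ and $R\ge64(3nG)^{2\sigma}$. There are functions $V_j,W_j$ such that, for $|\nu|\le R/4$,
$$\|Y_j(\nu)-\hat y(\nu)\|\le\sum_{0<|m|\le R}\|\hat y(\nu+mf_j)\|+\|V_j(\nu)\|+\|W_j(\nu)\|.\tag{11}$$
The function $\|V_j\|$ is $f_j$-periodic, and for every interval $I$,
$$\sum_j\int_0^{f_j}\|V_j\|^2\lesssim1,\qquad\sum_j\int_I\|W_j\|^2\lesssim n^2\Big(|I|+\frac1G\Big).\tag{12}$$

*Proof.* Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. Define the Schwartz function $z$ by $\hat z(\nu)=\chi(\nu/R)\hat y(\nu)$. By (2), inequality (11) holds for any splitting
$$V_j+W_j=\frac1{f_j}\sum_{t\in T_j}\big(y_{j,t}-z(t)\big)e^{-2\pi\mathrm i\nu t}.$$

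Let $\Delta_s$ denote the individual updates of $y$, labeled by their times and owners. We count the initial jump $y_0$ as the only update of an owner $0$, with $D_0=1$. The function $z$ is the convolution of $y$ with a Schwartz kernel of integral one, scaled to width $1/R$. Therefore
$$y_{j,t}-z(t)=\sum_s\kappa_j(t,s)\Delta_s,\qquad|\kappa_j(t,s)|\lesssim(1+R|t-s|)^{-2}.$$
Call $(t,s)$ a *collision* if $s$ has an owner $l\ne j$ and $|t-s|<R^{-1/2}$. Put the collisions into $W_j$ and all other terms into $V_j$.

In $V_j$, the update of MG $j$ at time $t$ itself has coefficient $O(1)$. Every other coefficient is $O(R^{-1}(1+|t-s|)^{-2})$. A unit interval contains $O(n)$ ticks, and $R\ge n$. Hence the coefficient matrix, with rows $(j,t)$ and columns $s$, has absolute row and column sums $O(1)$, and so has norm $O(1)$. Since $\sum_s\|\Delta_s\|^2\le2$, identity (1) gives the first bound in (12).

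Now write $W_j=\sum_{l\ne j}W_{jl}$ according to the owner of $s$. For fixed $j$ and $l$, each $t$ and each $s$ lies in at most one collision. Suppose that two collisions $(t,s)$ and $(t',s')$ satisfy $0<t'-t\le G$, so that $l\neq0$. Then $a=f_j(t'-t)\neq0$ and $b=f_l(s'-s)$ are integers of modulus at most $3G$, and
$$|af_l-bf_j|<8R^{-1/2}\le(3nG)^{-\sigma}.$$
This contradicts nonresonance. The collision times are therefore $G$-separated, and (3) gives $\int_I\|W_{jl}\|^2\lesssim(|I|+1/G)D_l$. Cauchy–Schwarz in $l$ and summation over $j$ prove the second bound. ∎

### C. Convergence rate

**Theorem 4.** Suppose Assumptions 1 and 2 hold. There is a constant $C$, depending only on $\sigma$, such that
$$\tau\le\frac{C\sqrt n}{\lambda}+n^C.$$

*Proof.* By Lemma 1 we may assume $n\ge16$. By (10) and Plancherel's theorem, it suffices to find $w\in[n^{-O(1)},\frac12]$ with $X(w)\lesssim\sqrt n$.

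*Step 1: Frequency bands.* Put $R_0=1$. For $p=0,\dots,4$, define recursively
$$\mathcal K_p=\{k\in\mathbb Z^n:\ k\text{ has exactly }p\text{ nonzero entries},\ \|k\|_\infty\le R_p\},$$
$$G_p=n^2|\mathcal K_p|,\qquad R_{p+1}=\lceil64(3nG_p)^{2\sigma}\rceil.$$
Both $G_p$ and $R_p$ increase with $p$. Set
$$w=\min\{1/G_4,\ \tfrac13(17nR_4)^{-\sigma}\},\qquad\ell=\log n.$$
Then $R_4$ and $1/w$ are at most $n^{O(1)}$, and in particular $\log R_4\lesssim\ell$.

Put $\nu_k=k^{\mathrm T}f$ and $I_k=[\nu_k-w,\nu_k+w]$. Let $\mathsf y(k)$, $\mathsf u_j(k)$ and $\mathsf d_j(k)$ be the $L^2(I_k)$ norms of $\hat y$, $U_j$ and $Y_j-\hat y$. Thus $X(w)=\sum_j\mathsf d_j(0)^2$.

Fix $j\ge1$, and consider all $k$ with $k_j=0$, at most four nonzero entries and $\|k\|_\infty\le R_4$. Their bands $I_k$ are pairwise disjoint modulo $f_j$. Indeed, an overlap would give $|(k-k'-m\mathbf e_j)^{\mathrm T}f|\le2w$ with $|m|\le17R_4$, contrary to nonresonance. By (8), the sum of $\mathsf u_j(k)^2$ over these $k$ is at most $2D_j$. Hence, for $p\le4$ and $\gamma>0$,
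$$\sum_{k\in\mathcal K_p}\sum_{j:k_j=0}\mathsf u_j(k)^2\lesssim1,\qquad\sum_{\substack{k\in\mathcal K_p\\|\nu_k|\ge\gamma}}\sum_{j:k_j\ne0}\frac{\mathsf u_j(k)^2}{|\nu_k|}\lesssim\frac1\gamma+\ell.\tag{13}$$
For the second bound, note that $\mathsf u_j(k)$ does not depend on $k_j$. As $k_j$ varies, $\nu_k$ runs through at most $2R_4$ points that are at least $1$ apart. The reciprocals of those moduli that are at least $\gamma$ sum to $O(1/\gamma+\ell)$.

For $p\le3$, apply Lemma 3 with $G=G_p$ and $R=R_{p+1}$. For $k\in\mathcal K_p$ and $k_j=0$, it gives
$$\mathsf d_j(k)\le\sum_{0<|m|\le R_{p+1}}\mathsf y(k+m\mathbf e_j)+\mathsf r_j(k),\qquad\sum_{k\in\mathcal K_p}\sum_{j:k_j=0}\mathsf r_j(k)^2\lesssim1.\tag{14}$$
Here the $V_j$ terms are summed using the disjointness of the bands, and the $W_j$ terms contribute $O(|\mathcal K_p|n^2(w+1/G_p))=O(1)$. We call the vectors $k+m\mathbf e_j\in\mathcal K_{p+1}$ the *children* of $(k,j)$. Each vector is a child of at most four pairs.

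*Step 2: A recursive estimate.* For $\mathcal S\subseteq\mathcal K_p$, put $F(\mathcal S)=\sum_{k\in\mathcal S}|\nu_k|\,\mathsf y(k)^2$. For $1/n\le\beta\le1/2$, define
$$F_p^{\rm hi}=F\big(\{k\in\mathcal K_p:|\nu_k|\ge\tfrac12\}\big),\qquad F_p^{\rm lo}(\beta)=F\big(\{k\in\mathcal K_p:\beta\le|\nu_k|<\tfrac12\}\big).$$

Let $|\nu_k|\ge1/n$, so that $|\nu|\ge|\nu_k|/2$ on $I_k$, and let $\mathcal B$ be any set of MGs. Integrate (9) over $I_k$, using the first entry of the minimum for $j\in\mathcal B$ and the second for the others. Cauchy–Schwarz and Young's inequality give
$$|\nu_k|\,\mathsf y(k)^2\lesssim\frac1{|\nu_k|}\Big(\mathsf u_0(k)+\sum_{j\in\mathcal B}\mathsf u_j(k)\Big)^2+\sum_{j\notin\mathcal B}\mathsf u_j(k)\mathsf d_j(k).\tag{15}$$
Since $\mathsf u_0(k)^2=2w$, the initial jump contributes $O(1)$ after summation over $\mathcal K_p$. In the squared sum we always treat separately the at most four indices with $k_j\ne0$. Taking $\mathcal B$ to be all MGs and using (13), we obtain the crude bounds
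$$F_p^{\rm hi}\lesssim n,\qquad F_p^{\rm lo}(\beta)\lesssim n/\beta\qquad(1\le p\le4).\tag{16}$$

To improve them, call $j$ *$\beta$-near* $k$ if $|\nu_k+mf_j|<\beta$ for some integer $m\ne0$. Let $N_\beta(k)$ be the number of such $j$. Then
$$N_\beta(k)=0\ \text{ if }|\nu_k|<\tfrac12,\qquad N_\beta(k)\lesssim|\nu_k|+n\beta\ \text{ if }|\nu_k|\ge\tfrac12.\tag{17}$$
The first claim holds because $f_j\ge1$. For the second, only $O(|\nu_k|)$ values of $m$ are possible, and all of them satisfy $|m|\asymp|\nu_k|$. Each confines $f_j$ to an interval of length $2\beta/|m|$, which contains at most $1+4n\beta/|m|$ separated rates.

Now let $1\le p\le3$, and let $\mathcal S\subseteq\mathcal K_p$ satisfy $|\nu_k|\ge\gamma\ge1/n$ throughout. In (15), let $\mathcal B$ consist of the support of $k$ and the $\beta$-near MGs.

If $j\notin\mathcal B$, every child $k'$ of $(k,j)$ has $|\nu_{k'}|\ge\beta$. At most one child has $|\nu_{k'}|<\frac12$, and the values $1/|\nu_{k'}|$ of the others sum to $O(\ell)$. Thus (14) and Cauchy–Schwarz give
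$$\sum_{k\in\mathcal S}\sum_{j\notin\mathcal B}\mathsf d_j(k)^2\lesssim1+\frac{F_{p+1}^{\rm lo}(\beta)}\beta+\ell F_{p+1}^{\rm hi}.$$
Summing (15) over $\mathcal S$ and using (13), we obtain
$$F(\mathcal S)\lesssim\frac1\gamma+\ell+\max_{k\in\mathcal S}\frac{N_\beta(k)}{|\nu_k|}+\Big(\frac{F_{p+1}^{\rm lo}(\beta)}\beta+\ell F_{p+1}^{\rm hi}\Big)^{1/2}.\tag{18}$$

*Step 3: Three applications of (18).* First take $p\in\{2,3\}$, $\gamma=\frac12$ and $\beta=n^{-1/4}$. By (16) and (17),
$$F_p^{\rm hi}\lesssim\ell+n\beta+(n/\beta^2+\ell n)^{1/2}\lesssim n^{3/4}.\tag{19}$$

Next take $\mathcal S=\{k\in\mathcal K_2:\gamma\le|\nu_k|<\frac12\}$ and $\beta=\frac12$. No MG is near, and $F_3^{\rm lo}(\frac12)=0$. Hence
$$F_2^{\rm lo}(\gamma)\lesssim\frac1\gamma+\ell+(\ell n^{3/4})^{1/2}\lesssim\frac1\gamma+n^{2/5}.\tag{20}$$

Finally, for $M=1,2,4,\dots$, take $\mathcal S_M=\{m\mathbf e_i\in\mathcal K_1:M\le|m|<2M\}$, with $\gamma=M$ and $\beta=\min\{\frac12,\sqrt{M/n}\}$. By (17), (19) and (20),
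$$F(\mathcal S_M)\lesssim\ell+\frac{n\beta}M+\Big(\frac1{\beta^2}+\frac{n^{2/5}}\beta+\ell n^{3/4}\Big)^{1/2}\lesssim\sqrt{\frac nM}+n^{2/5}.\tag{21}$$

*Step 4: Conclusion.* By Cauchy–Schwarz,
$$\sum_i\Big(\sum_{m:\,m\mathbf e_i\in\mathcal S_M}\mathsf y(m\mathbf e_i)\Big)^2\le2F(\mathcal S_M).$$
Only $O(\ell)$ of the sets $\mathcal S_M$ are nonempty. Using (14) with $p=0$, Minkowski's inequality and (21), we get
$$X(w)^{1/2}\lesssim1+\sum_M\big((n/M)^{1/4}+n^{1/5}\big)\lesssim n^{1/4}+\ell n^{1/5}\lesssim n^{1/4}.$$
This is the required bound. ∎

## VI. Implementation

### A. Selection of the sampling rates

Assign MG $j$ the interval $\Lambda_j=[1+\frac{j-1}n,\,1+\frac{j-1/2}n]$. Any choice $f_j\in\Lambda_j$ is separated.

**Lemma 5.**

1. If the $f_j$ are independent and uniform on $\Lambda_j$, then Assumption 2 holds with $\sigma=11$ with probability $1-O(1/n)$.
2. Let $p_j$ be the $j$th prime, and choose an integer $c_j$ with $f_j=c_j\sqrt{p_j}/(4n^2)\in\Lambda_j$. Then Assumption 2 holds with an absolute $\sigma$.

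*Proof.* For 1), conditioning on all rates but one gives $\Pr(|k^{\mathrm T}f|<\epsilon)\le4n\epsilon$ for $k\neq0$. There are $O(n^9s^8)$ relevant vectors with $\|k\|_\infty=s$. The failure probability is therefore $O(n^{10}\sum_ss^8(ns)^{-11})=O(1/n)$.

For 2), the integers $c_j$ exist because $\sqrt{p_j}\le2n$. Square roots of distinct primes are linearly independent over $\mathbb Q$. Thus $4n^2k^{\mathrm T}f$ is a nonzero algebraic integer of degree at most $2^9$, whose conjugates have modulus at most $72n^2\|k\|_\infty$. Their product is a nonzero integer, so $|k^{\mathrm T}f|\ge(72n^2\|k\|_\infty)^{-512}$. ∎

Once the rates are set, the MGs need no random numbers and no coordination of phases.

### B. Moderately conditioned problems

The exponent $C$ in Theorem 4 is large. The next bound has a larger leading factor but a small additive term.

**Theorem 6.** Draw the rates as in Lemma 5.1. With probability $1-O(1/n)$, simultaneously for all problems satisfying Assumption 1,
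$$\tau\lesssim\frac{n\log^3n}\lambda+(n\log n)^{3/2}.$$

*Proof.* Put $\ell=\log n$, $G=n$ and $R=64(3n^2)^{22}$. Fix $l\ge1$ and $0<|m|\le R$, condition on $f_l$, and fix an arc of length $2/n$ in $\mathbb R/f_l\mathbb Z$. The events that $mf_j$ lies in this arc, for $j\ne l$, are independent. Their probabilities sum to at most $12$, because the densities of the rates sum to at most $2n$ on $[1,2]$. So at least $s$ of them occur with probability at most $12^s/s!$.

Take a union bound over $l$, $m$ and $O(n)$ arcs. With probability $1-O(1/n)$, every arc of length $1/n$ then contains $O(\ell)$ of the points $mf_1,\dots,mf_n$, for all such $l$ and $m$. Assume this event and the event of Lemma 5.1.

Let $1/n\le w\le1/2$. The intervals $mf_j+[-w,w]$, $j=1,\dots,n$, cover each point modulo $f_l$ at most $O(nw\ell)$ times. By (7) and (8),
$$\sum_j\int_{-w}^w\|\hat y(\nu+mf_j)\|^2d\nu\lesssim\frac n{m^2}\,nw\ell.$$
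Lemma 3 and Minkowski's inequality in $m$ give $X(w)\lesssim n^2w\ell^3$. By (10), the frequencies $|\nu|\le1/n$ contribute $O(n\ell^3/\lambda)$ to $\int\|\hat y\|^2$, and the frequencies $|\nu|>1/2$ contribute $O(n)$.

Let $E_w$ be the contribution of $w/2\le|\nu|\le w$. Integrating (9) gives $wE_w\lesssim\sqrt{wE_w}+\sqrt{X(w)}$, so $E_w\lesssim n\ell^{3/2}/\sqrt w$. Summing over dyadic $w\in[1/n,1/2]$ completes the proof. ∎

## VII. Case Studies

The cases below are analytical instances of (4) and (5) with $\eta_i=1$. We write $x=P-P^*$, so that $\|y\|=\|x\|_Q$. MGs not used in a construction are decoupled, have $Q_{ii}=1$ and start at zero. All diagonal entries of $Q$ will lie in $[1,2]$, so $\frac12\lambda_{\min}(Q)\le\lambda\le2\lambda_{\min}(Q)$. Throughout, $m$ exceeds a sufficiently large absolute constant.

### A. Comparison trajectories

**Lemma 7.** Let $\tilde x$ start at $x(0)$ and change only at ticks, and only in the coordinate of the active MG. At a tick of MG $j$, call $(Q\tilde x)_j$, evaluated after the change, the *residual*. If all $Q_{jj}\ge1$, then $\|x(t)-\tilde x(t)\|_Q^2$ is at most the sum of the squared residuals up to time $t$.

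*Proof.* At a tick of MG $j$, the difference $v=x-\tilde x$ changes along $\mathbf e_j$. Its $Q$-orthogonal component is therefore unchanged. Afterwards, its component along $\mathbf e_j$ has squared norm $(Qv)_j^2/Q_{jj}$. Since $(Qx)_j=0$ after the update, this is at most the squared residual. ∎

We also use one trigonometric identity. Let $L\ge1$ be an integer, let $0<Lh\le1$, and put $s_k=\cos(2\pi k/(m+h))$. With $\omega=2\pi/(m+h)$,
$$\sum_{k=K-mL+1}^Ks_k=\operatorname{Re}\Big(e^{\mathrm i\omega K}\,\frac{1-e^{\mathrm i\omega Lh}}{1-e^{-\mathrm i\omega}}\Big)=-Lh\big(s_K+O(1/m)\big).\tag{22}$$

### B. Identical sampling rates

The next lemma is the example of Sun and Ye [11], with a short proof that tolerates a small mismatch of rates.

**Lemma 8.** Let $0<\epsilon\le1$, and suppose that $m$ of the rates lie in an interval of length $\epsilon/m^3$. Then there is an instance with $\epsilon\lesssim\lambda\le2\epsilon$ and $\tau\gtrsim m^2/\lambda$.

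*Proof.* Number these MGs $1,\dots,m$. On them take $Q=\mathbf 1\mathbf 1^{\mathrm T}+\epsilon I$ and $\theta_j=-j/m$. Their order stays cyclic up to time $T=cm^2/\epsilon$, where $c<1$ is a small constant.

Use (22) with $L=1$ and $h=\epsilon$. Start from $(s_{1-m},\dots,s_0)$, and let the $k$th tick write $s_k$ into $\tilde x$. Each residual is $O(\epsilon/m)$, while $\|\tilde x\|_Q^2\asymp\epsilon m$. The squared residuals up to time $T$ sum to $O(c\epsilon m)$. For small $c$, Lemma 7 gives $\|x(t)\|_Q^2\gtrsim\|x(0)\|_Q^2$ on $[0,T]$. Hence $\tau\gtrsim T$. ∎

With $m=n$, this shows that the factor $n^2$ of Lemma 1 is attained by identical rates.

### C. Non-identical sampling rates

We now use one MG, called the *driver*, and $m$ slightly faster ones, called *helpers*. The helpers sustain a weakly damped oscillation of the power imbalance at the driver's rate. The driver samples this oscillation near its crest, where it cancels the driver's marginal cost error. The driver therefore barely moves.

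**Lemma 9.** Suppose the driver $p$ has rate $\nu$, and the helpers $j=1,\dots,m$ have rates $f_j=\nu(1+\delta_j)$, where
$$0\le\delta_j\le\delta,\qquad0<m\delta\le1,\qquad h:=\sum_{j=1}^m\delta_j\ge\frac{m\delta}8.$$
For every $0<\epsilon\le h/m$, there is an instance with $\epsilon\lesssim\lambda\le2\epsilon$ and $\tau\gtrsim m/\lambda$.

*Proof.* *Step 1: The instance.* Let $S=x_p+\sum_jx_j$ be the imbalance, and let $\bar x$ be the mean of the helpers' coordinates. Take
$$x^{\mathrm T}Qx=S^2+h\sum_j(x_j-\bar x)^2+\epsilon x_p^2.$$
The three terms penalize imbalance, unequal power sharing and the driver's generation. We have $\epsilon\le h\le1$ and
$$\|x\|^2=x_p^2+\sum_j(x_j-\bar x)^2+\frac{(S-x_p)^2}m\le\frac3\epsilon\,x^{\mathrm T}Qx.$$
Together with the test vector $x_p=1$, $x_j=-1/m$, this gives $\epsilon/3\le\lambda_{\min}(Q)\le\epsilon$.

*Step 2: The comparison trajectory.* Give the driver phase $0$ and the helpers independent uniform phases in $[0,1)$. Almost surely, no two of their ticks coincide. Index all helper ticks, including those at negative times, by the value of
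$$K(t)=\sum_j\lfloor f_jt+\theta_j\rfloor.$$
Put $L=\lfloor1/(m\delta)\rfloor$, so that $L\delta\le1/m$ and $1/16\le Lh\le1$. Let $\mathcal I_j(t)$ be the set of indices of the last $L$ ticks of helper $j$ up to and including time $t$. With $s_k$ as in (22), define
$$\xi_j(t)=-\frac1{Lh}\sum_{k\in\mathcal I_j(t)}s_k,\qquad\tilde x_j=\frac1{m\epsilon}+\xi_j,\qquad\tilde x_p=-\frac1\epsilon.$$
This trajectory is admissible in Lemma 7, and $\|\tilde x\|_Q^2\ge1/\epsilon$. Its imbalance is $S=\sum_j\xi_j$. Its residuals are
$$\rho_p=S-1,\qquad\rho_j=S-\frac1L\sum_{k\in\mathcal I_j}s_k-\frac{hS}m.\tag{23}$$

*Step 3: The imbalance follows $s_K$.* The set $\mathcal I_j(t)$ indexes the ticks of helper $j$ in $(t-L/f_j,t]$. The left endpoints of these intervals all lie in the window $[t-L/\nu,\,t-L/\nu+1/m]$. Let $Z$ be the number of helper ticks in this window.

The sets $\bigcup_j\mathcal I_j(t)$ and $\{K(t)-mL+1,\dots,K(t)\}$ have the same size. They can differ only among the $Z$ consecutive indices of the window. The sums of $s_k$ over the two sets therefore differ by $O(Z^2/m)$, and (22) gives
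$$S(t)=s_{K(t)}+O\big((1+Z^2)/m\big).$$
Let $t$ be a fixed time, or a tick of helper $j$ after conditioning on $\theta_j$. In either case, $Z$ is at most $1$ plus a sum of independent Bernoulli variables with total mean at most $2$. Thus $\mathbb EZ^4\lesssim1$, and
$$\mathbb E\big(S(t)-s_{K(t)}\big)^2\lesssim m^{-2},\qquad\mathbb ES(t)^2\lesssim1.\tag{24}$$

*Step 4: The residuals.* At a tick of the driver, $\nu t$ is an integer. The count $K(t)$ has mean $(m+h)\nu t$ and variance at most $m/4$. As a function of its index, $s$ has period $m+h$ and Lipschitz constant $O(1/m)$. Hence $\mathbb E(s_{K(t)}-1)^2\lesssim1/m$, and (24) gives $\mathbb E\rho_p^2\lesssim1/m$.

At a tick $t$ of helper $j$, condition on $\theta_j$. Let $k$ index its tick at time $t-l/f_j$, where $0\le l<L$. Then $K(t)-k$ is the sum, over all helpers $i$, of their independent tick counts in $(t-l/f_j,t]$.

The count of helper $i$ has mean $lf_i/f_j$ and takes at most two adjacent values. This mean is within $L\delta\le1/m$ of the integer $l$, so the variance is at most $1/m$. The total mean is $l(m+h)/(1+\delta_j)$, which is within $2$ of $l(m+h)$. Therefore
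$$\mathbb E\big(K(t)-k-l(m+h)\big)^2\lesssim1,\qquad\mathbb E(s_{K(t)}-s_k)^2\lesssim m^{-2}.$$
Averaging over $l$ and using (23) and (24), we obtain $\mathbb E\rho_j^2\lesssim m^{-2}$.

*Step 5: Conclusion.* For $T\ge1$, the expected sum of the squared residuals on $(0,T]$ is $O(T/m)$. Take $T=cm/\epsilon$ with $c$ small. By Markov's inequality, there are phases for which this sum is at most $1/(4\epsilon)$ and $S(0)^2\lesssim1$.

Start the algorithm at $\tilde x(0)$. Since $|\xi_j|\le1/h$,
$$\|x(0)\|_Q^2\le S(0)^2+\frac mh+\frac1\epsilon\lesssim\frac1\epsilon.$$
By Lemma 7, $\|x(t)\|_Q^2\ge1/(4\epsilon)$ on $[0,T]$. Hence $\tau\gtrsim T\asymp m/\lambda$. ∎

### D. Comparison with the random clock

**Theorem 10.** The following instances exist within (4) and (5), with $\eta_i=1$.

1. Let $n$ be sufficiently large and let $f\in[1,2]^n$ be separated. For every $0<\epsilon\le c/\sqrt n$, where $c>0$ is absolute, there is an instance with $\lambda\asymp\epsilon$ and $\tau\gtrsim\sqrt n/\lambda$.
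2. Let $q\ge1$, let $n$ be sufficiently large in terms of $q$, and let $f\in[1,2]^n$ be arbitrary. There is an instance with $\lambda\le n^{-q}$ and
$$\tau\gtrsim\frac1\lambda\sqrt{\frac n{q\log n}}.$$

*Proof.* For 1), sort the rates and put $m=\lfloor\sqrt{n/2}\rfloor$. Some $m+1$ consecutive rates have spread $\Delta\le2m/n$. Take the slowest of them as the driver, with rate $\nu$, take the others as helpers, and put $\delta=\Delta/\nu$. Then $m\delta\le1$. By separation, $h\ge m^2/(4n\nu)$, so $h\ge m\delta/8$ and $h\gtrsim1$. Lemma 9 applies.

For 2), put
$$\epsilon_0=\tfrac12n^{-q},\qquad N=1+\lceil\log_2(n^3/\epsilon_0)\rceil,\qquad\Delta=\sqrt{N/n},\qquad m=\big\lfloor\tfrac14\sqrt{n/N}\big\rfloor.$$
Some interval of length $\Delta$ contains at least $n\Delta/2$ rates. Let $\nu$ be the smallest of them. The offsets of the others from $\nu$ are covered by the $N$ intervals
$$[0,\epsilon_0/n^3]\qquad\text{and}\qquad(2^{-s-1}\Delta,\,2^{-s}\Delta],\quad0\le s\le N-2.$$
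One of these contains at least $m$ offsets, and we keep exactly $m$.

If it is the first interval, apply Lemma 8 with $\epsilon=\epsilon_0$. Otherwise put $\delta=2^{-s}\Delta/\nu$. Then $m\delta\le1$ and $h\ge m\delta/2$, and Lemma 9 applies with $\epsilon=\min\{\epsilon_0,h/m\}$. In both cases $\lambda\le n^{-q}$ and $\tau\gtrsim m/\lambda$. Since $N\lesssim q\log n$, the assertion follows. ∎

**Remark 2.** Fix rates satisfying Assumption 2 with a fixed $\sigma$, and let $n$ be large. By Lemma 1 and Theorems 4 and 10, the supremum of $\tau/\tau_{\rm rand}$ over problems with $\lambda\le n^{-C}$ is $\Theta(\sqrt n)$. For identical rates it is $\Theta(n^2)$. Moreover, suppose that some rates in $[1,2]$ guarantee $\tau\le g/\lambda+n^q$ on all instances, with $q\ge1$ fixed. Then Theorem 10.2 forces $g\gtrsim\sqrt{n/(q\log n)}$ for large $n$.

## VIII. Conclusion

We have compared periodic local clocks with the random clock for delay-free linear iterations with self-adjoint updates and sampling rates within a factor of two. On sufficiently ill-conditioned problems, separated and nonresonant rates reduce the worst-case loss from order $n^2$ to exactly order $\sqrt n$. Apart from a possible factor $\sqrt{\log n}$, no other rates give a better bound with a polynomial additive term. Non-identical sampling rates are therefore a useful design choice, although the random clock overstates their worst-case speed.

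The additive term in Theorem 4 has a large exponent. For $n^{-C}\ll\lambda\lesssim n^{-1/2}$ and randomly drawn rates, our results place the worst-case loss only between orders $\sqrt n$ and $n\log^3n$. This range remains open, as do the corresponding rates for primal-dual updates and for active generation limits.
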